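# Spurious Joint Components in PO2PLS: Correlated Variables versus Related Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial least squares finds correlated scores in high-dimensional datasets even when the datasets are independent. We ask whether maximum likelihood in probabilistic two-way orthogonal partial least squares (PO2PLS) does the same. We consider two independent Gaussian datasets, with dimensions proportional to the sample size and a fixed number of fitted components. If the subjects are independent, the fitted relationship tends to zero. This holds for all covariance matrices with bounded norm and average variance bounded away from zero, whether or not they follow the model. We then let the subjects be correlated, with the same relatedness matrix in both datasets, while the variables have the model's low-rank-plus-noise covariance. Under regularity conditions on the relatedness spectrum, the fitted relationship vanishes for all dimension ratios and component strengths if and only if an explicit function of that spectrum is concave. For pure noise and a fit without specific components, we find the exact limit of the likelihood ratio statistic per subject. In that setting, with small dimension ratios, the fitted latent correlations tend to zero for sibships of at most four and to one for sibships of five or more.

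## 1 Introduction

Integration methods for omics data search two large sets of variables for linear combinations that vary together. When there are about as many variables as subjects, the search can succeed although the datasets are unrelated. It is therefore important to know what a method returns when there is nothing to find.

PO2PLS, introduced by el Bouhaddani et al. (2021), describes two datasets by joint components, specific components and isotropic noise, and fits all of them by maximum likelihood. Its authors observed that it overfits much less than partial least squares (PLS) and O2PLS. In their cohort analysis, the training and test errors were 5 and 23 for O2PLS, against 20 and 21 for PO2PLS. Parameter counting does not explain this. PO2PLS has as many loadings as O2PLS, and its likelihood rewards correlation between the scores. We ask whether this likelihood can create a relationship between independent datasets, and if so, when.

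For the algorithmic methods the answer is known. Sample canonical correlations of independent datasets do not vanish in proportional dimensions (Wachter 1980). Neither do the singular values used by PLS, whose high-dimensional behaviour was analysed by Swain et al. (2025), Mergny and Zdeborová (2025) and Léger and Chatelain (2025). The last paper also shows that PLS can mistake specific components for joint ones. Kim and Jung (2026) test the alignment of singular subspaces of the individual datasets. Each of these methods rests on singular value decompositions.

The PO2PLS estimator has no such closed form, and less is known about it. Its asymptotic theory in el Bouhaddani et al. (2021) is for fixed dimensions. For probabilistic PLS, the case without specific components, Hu and Wang (2026) prove consistency and asymptotic normality of a fixed-noise estimator when a relationship is present. Etiévant and Viallon (2022) note that the population loadings of that model can be recovered from the two marginal distributions. This does not determine the sample maximizer, which could give up marginal fit to gain correlation. Finally, dependence between observations is a classical source of nonsense correlation (Yule 1926; Lee and Ogburn 2021). The dependence considered here is weak enough that the sample correlation of any fixed pair of independent variables still tends to zero.

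We obtain three results, all for Gaussian data in proportional dimensions. First, bounded covariance between variables never produces a spurious joint component. Second, correlation between subjects can produce one. For low-rank-plus-noise covariances we characterize the relatedness spectra for which it never does. Third, for pure noise and no specific components, we compute the spurious likelihood gain exactly. Section 2 gives the model and the results, Section 3 applies them to two study designs, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 PO2PLS for independent datasets: model and results

### 2.1 The model

PO2PLS represents row vectors $x$ and $y$, of sizes $p$ and $q$, as
$$x=tW^{\mathrm T}+t_\perp W_\perp^{\mathrm T}+e,\qquad y=uC^{\mathrm T}+u_\perp C_\perp^{\mathrm T}+f,\qquad u=tB+h. \tag{1}$$
Each loading matrix has orthonormal columns. The vectors $t,t_\perp,u_\perp,h,e,f$ are independent and centred normal. The first four have diagonal covariance matrices, while $e$ and $f$ have covariances $\sigma_e^2I$ and $\sigma_f^2I$. The matrix $B$ is diagonal and nonnegative, and $\Sigma_t$ denotes the covariance of $t$.

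There are $r\ge1$ joint components and $r_x,r_y\ge0$ specific components. These numbers are fixed, and we put $k=r+r_x$, $l=r+r_y$ and $m=k+l$. We allow zero latent variances and omit the ordering and rank conditions used for identifiability. This does not change the supremum of the likelihood.

The data need not follow (1). We absorb a factor $N^{-1/2}$ into the data matrices, so that $X^{\mathrm T}X$ is a sample covariance matrix, and assume
$$X=K^{1/2}G_x\Sigma_x^{1/2},\qquad Y=K^{1/2}G_y\Sigma_y^{1/2}. \tag{2}$$
Here $G_x$ ($N\times p$) and $G_y$ ($N\times q$) are independent, with independent $\mathcal N(0,1/N)$ entries. Thus $X$ and $Y$ are always independent. The matrix $K$ describes dependence between subjects, which the fit ignores. As $N\to\infty$,
$$p/N\to\gamma_x\in(0,\infty),\qquad q/N\to\gamma_y\in(0,\infty),\qquad \gamma=\gamma_x+\gamma_y .$$

Let $L(\theta)$ be the log-likelihood of (1) for $N$ independent subjects. The hypothesis of no relationship is $B=0$. Put
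$$\mathrm{LR}(\theta)=2\{L(\theta)-\sup\nolimits_{B=0}L\},\qquad \mathrm{LR}=\sup\nolimits_\theta \mathrm{LR}(\theta).$$

**Definition 2.1.** An estimator $\hat\theta$ is *competitive* if $\mathrm{LR}(\hat\theta)\ge-o_P(N)$. It is a *near maximizer* if $\mathrm{LR}(\hat\theta)\ge \mathrm{LR}-o_P(N)$. The fit *separates* if $\mathrm{LR}=o_P(N)$ and, for every competitive estimator, the following tend to zero in probability:

- the matrix $\hat B$;
- the fitted correlations $\hat\varrho_j=\mathrm{corr}_{\hat\theta}(t_j,u_j)$;
- the sample covariance $\hat W^{\mathrm T}X^{\mathrm T}Y\hat C$ of the joint scores.

Near maximizers are competitive. So is the output of any ascent algorithm whose starting likelihood is within $o_P(N)$ of that of two separate probabilistic principal component fits (Tipping and Bishop 1999).

### 2.2 Correlated variables

We first take independent subjects and leave the covariances of the variables essentially unrestricted.

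**Theorem 2.2.** *Let $K=I$. Suppose that $\|\Sigma_x\|$ and $\|\Sigma_y\|$ are bounded, and that $\operatorname{tr}\Sigma_x/p$ and $\operatorname{tr}\Sigma_y/q$ are bounded away from zero. Then the fit separates, for all $\gamma_x,\gamma_y$ and all $r,r_x,r_y$.*

No eigenvalue gap is required, and the fitted numbers of components may be too large or too small. PLS behaves differently under the same assumptions. With average variances equal to one,
$$\|X^{\mathrm T}Y\|^2\ge N^{-1}\operatorname{tr}(XX^{\mathrm T}YY^{\mathrm T})\to\gamma_x\gamma_y,$$
so the correlation of the first PLS scores stays away from zero.

The proof rests on a decomposition that holds for all loadings at once. After scaling to unit average variance, the combined score matrix is a contraction plus a remainder. The two blocks of the remainder have singular values at most those of $X$ and $Y$, each reduced by one. The likelihood is then bounded by a strictly concave function of the remainder's Gram matrix, and this bound is lowered by aligning the blocks.

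### 2.3 Related subjects

Now let each subject follow a low-rank-plus-noise model,
$$\Sigma_x=\sigma_x^2(I+\Theta_x),\qquad \Sigma_y=\sigma_y^2(I+\Theta_y). \tag{3}$$
The variances $\sigma_x^2,\sigma_y^2$ are fixed and positive. The matrices $\Theta_x,\Theta_y$ are positive semidefinite, with fixed ranks and fixed nonzero eigenvalues, called spikes. *Pure noise* means $\Theta_x=0$ and $\Theta_y=0$.

**Condition R.** The eigenvalue distribution of $K$ converges to a law $\rho$ with mean one and compact support in $(0,\infty)$. The largest distance from an eigenvalue of $K$ to this support tends to zero. With $\kappa=\max\operatorname{supp}\rho$, we have $\int(\kappa-a)^{-2}\rho(da)=\infty$.

The last requirement holds whenever $\rho$ has an atom at $\kappa$. This is the case in any design with finitely many family types, each present in positive proportion.

Let $\varphi(v)=v-1-\log v$. For $0\le z<1/\kappa$ and $s\ge0$, define
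$$\alpha(z)=\int\frac{a\,\rho(da)}{1-za},\qquad \bar\lambda(s)=\inf_{0<z<1/\kappa}\Big\{\alpha(z)+\frac sz\Big\},\qquad F(s)=\varphi(\bar\lambda(s)).$$
The number $\bar\lambda(s)$ is the limiting largest sample eigenvalue of unit-variance pure noise with dimension ratio $s$. Hence $F(s)$ is the gain in $2L/N$ from fitting one principal component to such noise. Put
$$\Delta=\max_{0\le s\le\min(\gamma_x,\gamma_y)}\{F(s)+F(\gamma-s)\}-F(\gamma_x)-F(\gamma_y).$$

**Theorem 2.3.** *Assume (2), (3) and Condition R.*

*(a) If $F$ is concave, the fit separates for all dimension ratios, all spikes and all $r,r_x,r_y$.*

*(b) If $F$ is not concave, then $\Delta>0$ for some $\gamma_x=\gamma_y$. Whenever $\Delta>0$ and the spikes are sufficiently small, there is $c>0$ such that, for every near maximizer, $\mathrm{LR}\ge cN$ and $\|\hat\Sigma_t\hat B\|\ge c$ with probability tending to one.*

*(c) For pure noise, $\mathrm{LR}/N\ge r\Delta-o_P(1)$. If also $r_x=r_y=0$, then $\mathrm{LR}/N\to r\Delta$ in probability.*

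Concavity is easy to check. Define
$$\beta(z)=\int\frac{a\,\rho(da)}{(1-za)^2},\qquad d(z)=\int\Big(\frac{za}{1-za}\Big)^2\rho(da).$$
By Condition R, $d$ increases from $0$ to $\infty$. For $s>0$, the infimum defining $\bar\lambda(s)$ is attained where $d(z)=s$. Therefore
$$\bar\lambda(d(z))=\beta(z),\qquad F'(d(z))=\frac{1-1/\beta(z)}{z}. \tag{4}$$
It follows that $F$ is concave if and only if
$$\beta(z)^2\ge\beta(z)+z\beta'(z)\qquad\text{for all }0<z<1/\kappa. \tag{5}$$

With $m_j=\int a^j\rho(da)$, the derivative in (4) equals
$$2m_2+(3m_3-4m_2^2)z+O(z^2). \tag{6}$$
This gives a dichotomy for small dimension ratios.

**Corollary 2.4.** *Assume Condition R, pure noise, $r_x=r_y=0$ and $3m_3\ne4m_2^2$. There is $\gamma_0>0$, depending only on $\rho$, such that for $\gamma<\gamma_0$, every near maximizer and every $j$,*
$$\hat\varrho_j\xrightarrow{P}0\quad\text{if }3m_3<4m_2^2,\qquad\qquad \hat\varrho_j\xrightarrow{P}1\quad\text{if }3m_3>4m_2^2 .$$

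## 3 Applications to study designs

### 3.1 A cohort of sibships

Suppose the cohort consists of sibships of size $n$, with correlation $1/2$ between siblings. Then $\rho$ has mass $1/n$ at $(n+1)/2$ and the remaining mass at $1/2$. A direct calculation gives
$$3m_3-4m_2^2=(n^2-3n-6)/8,$$
which is negative for $n\le4$ and positive for $n\ge5$. In the setting of Corollary 2.4, sibships of five thus lead to perfectly correlated joint components.

Sibships of at most four are safe at every dimension ratio. For $n=1$ this is Theorem 2.2. Otherwise put $v=(2-z)/\{2-(n+1)z\}>1$. The difference between the two sides of (5) is a positive multiple of
$$\begin{aligned}
&81v^4-36v^3+6v^2+12v+1 &&(n=2),\\
&256v^4-192v^3-8v^2+48v+4 &&(n=3),\\
&(25v^2-12v-5)^2+16(v^2-1) &&(n=4).
\end{aligned}$$
All three are positive for $v\ge1$, so Theorem 2.3(a) applies.

### 3.2 A study measured in batches

Suppose both datasets are pure noise, measured in the same batches of 20 subjects with within-batch correlation $0.1$. The batch effects are independent between the datasets. Then $\rho$ has mass $0.05$ at $2.9$ and mass $0.95$ at $0.9$.

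For $p=q=N$, numerical minimization gives $\bar\lambda(1)\approx5.485$ and $\bar\lambda(2)\approx8.946$. Hence
$$\Delta\ge F(2)-2F(1)\approx0.19 .$$
By Theorem 2.3(c), the likelihood ratio statistic grows linearly in $N$, although the datasets share only the assignment of subjects to batches.

## 4 Discussion

Theorem 2.2 identifies one sense in which PO2PLS resists overfitting while PLS does not. This resistance does not require the isotropic noise model to be correct. It can, however, be lost through dependence between subjects. If $K$ is known, multiplying both datasets by $K^{-1/2}$ restores the setting of Theorem 2.2.

The results have three main limitations. They concern the likelihood on the scale $N$, so they neither confirm nor refute the normal calibration of the global test of el Bouhaddani et al. (2021). They require both dimensions to be proportional to $N$, which does not describe the two data analyses in that paper. For related subjects, they assume (3) and a common $K$. Whether concavity of $F$ suffices for all covariances allowed in Theorem 2.2 remains open.

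## APPENDIX: Proofs

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Eigenvalues $\lambda_j$ and singular values $\mathrm{sv}_j$ are in decreasing order. Functions of symmetric matrices act on eigenvalues, and $\varphi_+(v)=\varphi(\max(v,1))$. Subscripts $1,2$ also refer to the datasets $x,y$.

### A.1 Reduction to matrices of fixed size

The model is equivariant under rescaling each dataset. We may therefore assume that $\bar\sigma_x^2=\operatorname{tr}(X^{\mathrm T}X)/p$ and $\bar\sigma_y^2=\operatorname{tr}(Y^{\mathrm T}Y)/q$ tend to one, and that $\sigma_x=\sigma_y=1$ in (3).

Every covariance matrix of (1) has the form $D^{1/2}(I+V\Psi V^{\mathrm T})D^{1/2}$, with $D=\operatorname{diag}(\sigma_e^2I_p,\sigma_f^2I_q)$ and $\Psi\ge0$ of size $m\times m$. Here $V=\operatorname{diag}(V_1,V_2)$ is a *block frame*: $V_1$ is $p\times k$, $V_2$ is $q\times l$, and both have orthonormal columns. Their spans contain the loadings. Put
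$$M=I-(I+\Psi)^{-1},\qquad S=(XV_1,YV_2)^{\mathrm T}(XV_1,YV_2),$$
$$J(M,S)=\log\det(I-M)+\operatorname{tr}(MS).$$
With $D_0=V^{\mathrm T}DV$, and up to a term free of $\theta$,
$$\frac2NL=-p\,\varphi(\bar\sigma_x^2/\sigma_e^2)-q\,\varphi(\bar\sigma_y^2/\sigma_f^2)+J(M,D_0^{-1/2}SD_0^{-1/2}). \tag{7}$$

The function $J$ is strictly concave in $M$. Its maximum over $0\le M<I$ is $\operatorname{tr}\varphi_+(S)$, attained at $\Psi=(S-I)_+$. For $S>0$, its maximum over all symmetric $M<I$ is $\operatorname{tr}\varphi(S)$, attained at $M=I-S^{-1}$.

With probability tending to one, $\|X\|$ and $\|Y\|$ are bounded by a constant. The trace term in (7) is then at most a constant times $\sigma_e^{-2}+\sigma_f^{-2}$. The null hypothesis allows the value zero in (7). Since $p,q\to\infty$, it follows that, uniformly over $\mathrm{LR}(\theta)\ge-N$, both noise variances tend to one and $\Psi$ is bounded by a constant. Conversely, we may set $\sigma_e=\bar\sigma_x$ and $\sigma_f=\bar\sigma_y$ while keeping $V$ and $\Psi$ fixed.

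When $B=0$, the matrix $M$ is block diagonal, and the largest value of $J(M,S)$ is
$$J_0=\sum_{j\le k}\varphi_+(\lambda_j(X^{\mathrm T}X))+\sum_{j\le l}\varphi_+(\lambda_j(Y^{\mathrm T}Y)).$$
Consequently,
$$\mathrm{LR}/N=\sup_\theta J(M,S)-J_0+o_P(1), \tag{8}$$
and a competitive estimator satisfies $\mathrm{LR}(\hat\theta)/N\le J(M,S)-J_0+o_P(1)$.

Convergence in probability can be checked along subsequences. We pass to one on which the eigenvalue distributions of $\Sigma_x,\Sigma_y$ converge and the countably many probabilistic limits used below hold almost surely. We then fix an outcome and pass to a further subsequence on which the bounded quantities of fixed size converge. Their limits keep the same symbols. In both theorems, the $m$ limiting eigenvalues in $J_0$ exceed one, as shown below.

To prove separation, it suffices to show that the limits satisfy
$$J(M,S)\le J_0,\quad\text{with equality only if }S=I+\Psi\text{ and }S_{12}=0. \tag{9}$$
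Indeed, (9) gives $\mathrm{LR}=o_P(N)$ and forces equality for competitive estimators. Interlacing then shows that $S_{11}$ and $S_{22}$ have the leading sample eigenvalues, so $\Psi_{11}$ and $\Psi_{22}$ are positive definite.

At finite $N$, removing the contribution of $t_j$ from $\Psi_{11}$ leaves a matrix of rank below $k$. Thus $\operatorname{Var}(t_j)/\sigma_e^2\ge\lambda_k(\Psi_{11})$, and similarly for $u_j$. These variances therefore stay away from zero, while $\|\Sigma_tB\|=\sigma_e\sigma_f\|\Psi_{12}\|\to0$. Together with $S_{12}=0$, this gives all the conclusions of Definition 2.1.

### A.2 Random matrix tools

We use the following description of the Marchenko–Pastur law (Marchenko and Pastur 1967; Silverstein and Choi 1995). Let $G$ have independent $\mathcal N(0,1/N)$ entries and $n$ columns, with $n/N\to s>0$. Let $A\ge0$ be bounded, and suppose $N^{-1}\sum_j\delta_{\lambda_j(A)}$ converges to a finite measure $\nu$ not concentrated at zero. Put
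$$\psi(z)=\frac sz+\int\frac{a\,\nu(da)}{1-za},\qquad 0<z<1/\max\operatorname{supp}\nu .$$
The eigenvalue distribution of $G^{\mathrm T}AG$ converges to a law $\mu$ with right endpoint $\inf\psi$. Wherever $\psi'(z)<0$, we have $\int\{\psi(z)-v\}^{-1}\mu(dv)=z/s$. Since $\psi$ is convex and the Stieltjes transform is monotone, every $z$ in the domain satisfies
$$\int\frac{\mu(dv)}{\psi(z)+\varepsilon-v}\le\frac zs\qquad(\varepsilon>0). \tag{10}$$

We also use strong convergence of independent normalized GOE matrices (Schultz 2005). The norm of a polynomial in these matrices, with coefficients of fixed matrix size, converges to its norm at free semicircular variables.

The next lemma is a consequence. Its free-product estimate is of the kind used by Lehner (1999), and the transfer to Haar matrices follows an idea of Collins and Male (2014).

**Lemma A.1.** *Let $\Omega$ be an $n\times n$ Haar orthogonal matrix. Let $P_j,P_j'$, $j\le n$, be symmetric $m\times m$ matrices independent of $\Omega$. Suppose that, with probability tending to one, their eigenvalues lie in a fixed interval $[c,c']$ with $c>0$. Suppose also that, for a fixed $\Gamma>0$,*
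$$n^{-1}\sum_jP_j^{-1}\le\Gamma^{-1}+o_P(1),\qquad n^{-1}\sum_j(P_j')^{-1}\le\Gamma^{-1}+o_P(1).$$
*Then, uniformly over $n\times m$ matrices $U$ with orthonormal columns,*
$$\sum_jU_jP_jU_j^{\mathrm T}+\sum_j(\Omega U)_jP_j'(\Omega U)_j^{\mathrm T}\ge\operatorname{tr}\Gamma-o_P(1),$$
*where $U_j$ and $(\Omega U)_j$ denote rows.*

*Proof.* By conditioning and taking subsequences, we may treat $P_j,P_j'$ as deterministic. Fix a small $\eta>0$. Lower each $P_j$ by at most $\eta$ in norm so that only finitely many values occur. Make equal values adjacent, and pass to a subsequence on which their proportions converge. Do the same for the $P_j'$.

Partition $[-2,2]$ into consecutive intervals whose semicircle measures are these proportions. This defines a matrix-valued step function. Lower it on a set of semicircle measure at most $\eta$ to obtain a continuous function $g_1\ge(c/2)I$. Choose $g_1$ equal to $(c/2)I$ near all interval endpoints and outside $[-2,2]$. Construct $g_2$ in the same way. The semicircle averages of $g_1^{-1}$ and $g_2^{-1}$ are at most a matrix $\Gamma_\eta^{-1}=\Gamma^{-1}+O(\eta)I$.

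Realize $\Omega$ as the change of basis between the eigenbases of independent GOE matrices $A_1,A_2$. By Wigner's theorem, with probability tending to one, the value of $g_1$ at the $j$th smallest eigenvalue of $A_1$ is at most $P_j$ for every $j$. The same holds for $g_2$ and $P_j'$. By strong convergence and polynomial approximation, it now suffices to prove
$$g_1(a_1)+g_2(a_2)\ge\Gamma_\eta\otimes1$$
for free semicircular variables $a_1,a_2$.

On the free product Hilbert space, let $\Pi_i$ project onto the words whose first letter comes from factor $i$. The space is isomorphic to $L^2(\text{semicircle})\otimes\operatorname{ran}(1-\Pi_i)$. Under this isomorphism, $a_i$ acts on the first factor, and $\operatorname{ran}(1-\Pi_i)$ corresponds to the constant functions. The compression of $g_i(a_i)^{-1}$ to this range is therefore at most $\Gamma_\eta^{-1}\otimes1$.

For $P>0$, the inequality $R^*P^{-1}R\le1$ is equivalent to $RR^*\le P$. Hence $g_i(a_i)\ge\Gamma_\eta\otimes(1-\Pi_i)$. Add the two inequalities, use $\Pi_1+\Pi_2\le1$, and let $\eta\to0$. ∎

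### A.3 Proof of Theorem 2.2

Write $X_1=X$ and $X_2=Y$. Let $H_i$ be the limiting eigenvalue distribution of $\Sigma_i$, which has mean one. The function $\psi$ for $X_iX_i^{\mathrm T}$ is
$$\psi_i(z)=\frac1z+\gamma_i\int\frac{a\,H_i(da)}{1-za}.$$
Put $\xi_i^2=\inf\psi_i\ge1+\gamma_i$. For fixed $j$, we have $\liminf\mathrm{sv}_j(X_i)\ge\xi_i$. Let $\bar X_i$ be $X_i$ with all singular values above $\xi_i$ reduced to $\xi_i$.

**Lemma A.2.** *Uniformly over block frames and over matrices $T_1$ ($N\times k$), $T_2$ ($N\times l$) of Frobenius norm at most one,*
$$\sum_{i=1}^2\operatorname{tr}(T_i^{\mathrm T}\bar X_iV_i)\le\|(T_1,T_2)\|_*+\sum_{i=1}^2(\xi_i-1)\|T_i\|_*+o_P(1).$$

*Proof.* Write $T_i=UL_i$, with a common $N\times m$ matrix $U$ having orthonormal columns. Put $A_i=(L_iL_i^{\mathrm T})^{1/2}$ and $A=(A_1,A_2)$. It suffices to prove, uniformly in $U$, that
$$\sum_i\|\bar X_i^{\mathrm T}UA_i\|_*\le\|A\|_*+\sum_i(\xi_i-1)\operatorname{tr}A_i+o_P(1). \tag{11}$$
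Both sides are Lipschitz in $A$, which ranges over a compact set of fixed dimension. We may therefore fix positive definite $A_1,A_2$.

Choose $\ell_i>\max\operatorname{supp}H_i\ge1$, and put
$$\zeta_i=\psi_i(1/\ell_i)^{1/2},\qquad\omega_i=\ell_i/\zeta_i,\qquad\Gamma=(\omega_1^2A_1^2+\omega_2^2A_2^2)^{1/2},$$
$$\Phi_i=(\ell_i-1)(\omega_iA_i)^{-1},\qquad\Lambda_i=\Gamma^{-1}+\Phi_i .$$
Operator monotonicity of the square root gives
$$\Gamma^{-1}\le(\omega_iA_i)^{-1}=\Phi_i/(\ell_i-1). \tag{12}$$
Thus $Z_i=\Lambda_i^{-1/2}\Gamma^{-1}\Lambda_i^{-1/2}$ has spectrum in $(0,1/\ell_i]$.

To each eigenvalue $v$ of $\bar X_i\bar X_i^{\mathrm T}$, attach the matrix
$$\Lambda_i^{-1/2}\{\psi_i(Z_i)+(\varepsilon-v)I\}\Lambda_i^{-1/2}=\Gamma+R_i+(\varepsilon-v)\Lambda_i^{-1},$$
where
$$R_i=\gamma_i\int a(\Lambda_i-a\Gamma^{-1})^{-1}H_i(da).$$
These matrices are at least $\varepsilon\Lambda_i^{-1}$. By (10), the average of their inverses is at most $\Gamma^{-1}+o_P(1)$. The two eigenbases differ by a Haar matrix independent of the eigenvalues. Lemma A.1, followed by $\varepsilon\to0$, gives
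$$\sum_i\|\bar X_i^{\mathrm T}U\Lambda_i^{-1/2}\|_F^2\le\operatorname{tr}(\Gamma+R_1+R_2)+o_P(1). \tag{13}$$

To bound $R_i$, consider $g(y)=\int a\{1-(a-1)y\}^{-1}H_i(da)$ on $[0,1/(\ell_i-1)]$. This function is convex. Since $H_i$ has mean one, $g'(0)=\operatorname{Var}(H_i)\ge0$, so $g$ is nondecreasing. By (12),
$$R_i=\gamma_i\Phi_i^{-1/2}g(\Phi_i^{-1/2}\Gamma^{-1}\Phi_i^{-1/2})\Phi_i^{-1/2}\le\gamma_i\,g\Big(\frac1{\ell_i-1}\Big)\Phi_i^{-1}=(\zeta_i-\omega_i)A_i .$$
Also, $\operatorname{tr}(\Phi_iA_i^2)=(\zeta_i-\omega_i^{-1})\operatorname{tr}A_i$, and
$$2\|\bar X_i^{\mathrm T}UA_i\|_*\le\|\bar X_i^{\mathrm T}U\Lambda_i^{-1/2}\|_F^2+\operatorname{tr}(\Lambda_iA_i^2).$$
Combining these facts with (13), twice the left side of (11) is at most
$$\operatorname{tr}\Gamma+\operatorname{tr}(\Gamma^{-1}AA^{\mathrm T})+\sum_i(2\zeta_i-\omega_i-\omega_i^{-1})\operatorname{tr}A_i+o_P(1). \tag{14}$$

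Let $A_\omega=(\omega_1A_1,\omega_2A_2)$. Then $A_\omega A_\omega^{\mathrm T}=\Gamma^2$ and $\|\Gamma^{-1}A_\omega\|=1$. Using (12) again,
$$\operatorname{tr}\Gamma+\operatorname{tr}(\Gamma^{-1}AA^{\mathrm T})-2\|A\|_*\le\|\Gamma^{-1/2}(A_\omega-A)\|_F^2\le\sum_i(\omega_i+\omega_i^{-1}-2)\operatorname{tr}A_i .$$
Substitution in (14) proves (11) with $\zeta_i$ in place of $\xi_i$. Finally, choose $\ell_i$ so that $\zeta_i$ approaches $\xi_i$. ∎

Apart from its error term, the right side of Lemma A.2 is the support function of the compact convex set
$$\{O+(E_1,E_2):\ \|O\|\le1,\ \|E_i\|\le\xi_i-1\}.$$
Hence $(\bar X_1V_1,\bar X_2V_2)$ is within $o_P(1)$ of this set, uniformly over block frames. Add $(X_i-\bar X_i)V_i$ to $E_i$. By Weyl's inequality,
$$(XV_1,YV_2)=O+(E_1,E_2)+o_P(1),\qquad\|O\|\le1,\qquad \mathrm{sv}_j(E_i)\le\mathrm{sv}_j(X_i)-1+o_P(1).$$

Let $\Xi$ be the limiting Gram matrix of $(E_1,E_2)$. Weyl's inequality also gives $\lambda_j(S)\le\{1+\lambda_j(\Xi)^{1/2}\}^2$. The function $F_0(s)=\varphi((1+\sqrt s)^2)$ has derivative $1+(1+\sqrt s)^{-1}$, so it is strictly increasing and strictly concave. Therefore
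$$J(M,S)\le\operatorname{tr}\varphi_+(S)\le\operatorname{tr}F_0(\Xi)\le\operatorname{tr}F_0(\Xi_{11})+\operatorname{tr}F_0(\Xi_{22})\le J_0 .$$
The third inequality is Jensen's inequality for the diagonal entries of $\Xi$, in a basis that diagonalizes both blocks. It is strict unless $\Xi_{12}=0$.

Suppose equality holds throughout. Then the eigenvalues of $S$ are exactly the $m$ limiting sample eigenvalues in $J_0$. By interlacing and comparison of traces, $S_{11}$ and $S_{22}$ together have these same eigenvalues. Comparison of Frobenius norms gives $S_{12}=0$. Equality in the first step gives $I+\Psi=S$. This proves (9). ∎

### A.4 An upper bound for related subjects

Choose coordinates in which $\Sigma=\operatorname{diag}(\Sigma_x,\Sigma_y)$ is diagonal, and put $G=(G_x,G_y)$. The finitely many coordinates with variance above one are the *spike coordinates*.

Consider a sequence of block frames $U$, possibly depending on the data. Let $s_i$ be the squared norm of the non-spike part of column $i$, multiplied by $\gamma_x$ if $i\le k$ and by $\gamma_y$ otherwise. Pass to limits, and let $\tilde S$ be the limit of $U^{\mathrm T}G^{\mathrm T}KGU$.

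**Lemma A.3.** *For every $M>0$ and every diagonal $Q=\operatorname{diag}(q_i)$ with $0<Q<(\kappa M)^{-1}$,*
$$\operatorname{tr}(M\tilde S)\le h(Q):=\int\operatorname{tr}P_a\,\rho(da)+\sum_i\frac{s_i}{q_i},\qquad P_a=\{(aM)^{-1}-Q\}^{-1}.$$

*Proof.* By continuity, it suffices to treat a countable dense set of pairs $(M,Q)$. The matrix $G^{\mathrm T}KG$ is orthogonally invariant, with $\psi(z)=\gamma/z+\alpha(z)$. Its largest eigenvalue tends to $\bar\lambda(\gamma)$ (Bai and Silverstein 1998). To each of its eigenvalues $v$, attach
$$M^{1/2}\{\psi(M^{1/2}QM^{1/2})+(\varepsilon-v)I\}M^{1/2}=\gamma Q^{-1}+\int P_a\,\rho(da)+(\varepsilon-v)M .$$
By (10), the limiting average of the inverses is at most $Q/\gamma$.

Attach a second family of diagonal matrices to the original coordinates. A non-spike coordinate of $x$ receives the entries $\gamma_x/q_i$ for $i\le k$ and $1/\varepsilon$ for $i>k$. Non-spike coordinates of $y$ are treated symmetrically. Spike coordinates receive $\varepsilon I$. The limiting average of the inverses is at most $Q/\gamma+\varepsilon I$. Since $U$ is a block frame, the quadratic form of this family at $U$ is at most $\sum_i s_i/q_i+m\varepsilon$.

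Apply Lemma A.1 with $\Gamma=(Q/\gamma+\varepsilon I)^{-1}$ and let $\varepsilon\to0$. The terms $\gamma\operatorname{tr}Q^{-1}$ cancel. ∎

**Lemma A.4.** *For every $M\ge0$ there are $m\times m$ matrices $S_*,\Xi\ge0$ and numbers $\delta_1,\dots,\delta_m\ge0$ with the following properties.*

1. *$\operatorname{tr}(M\tilde S)\le\operatorname{tr}(MS_*)$.*
2. *$\Xi_{ii}=s_i$, and $v^{\mathrm T}S_*v\le\bar\lambda(v^{\mathrm T}\Xi v)$ for every unit vector $v$.*
3. *For each $j$, the sum of the $j$ smallest $\delta_i$ is at most the sum of the $j$ smallest $s_i$.*
4. *$\operatorname{tr}S_*\le\sum_i\bar\lambda(\delta_i)+\kappa\sum_i(s_i-\delta_i)$ and $\det S_*\ge\prod_i\bar\lambda(\delta_i)$.*

*Proof.* These properties bound $S_*,\Xi,\delta$ and are preserved under limits. Lemma A.3 remains true when the $s_i$ are increased. We may therefore assume $M>0$ and all $s_i>0$.

The function $h$ extends lower semicontinuously to the compact closure of its domain, and it is infinite where some $q_i=0$. At any other boundary point where it is finite, Condition R gives $\frac{d}{dc}h(cQ)\to+\infty$ as $c\uparrow1$. Thus $h$ has an interior minimizer $Q$, at which
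$$s_i=q_i^2\int(P_a^2)_{ii}\,\rho(da).$$

Put $Z=Q^{1/2}MQ^{1/2}$ and $R_a=(I-aZ)^{-1}$, and define
$$D_a=P_aQ=Q^{-1/2}(R_a-I)Q^{1/2},$$
$$\Xi=\int D_a^{\mathrm T}D_a\,\rho(da),\qquad S_*=\int a(I+D_a)^{\mathrm T}(I+D_a)\,\rho(da).$$
Let $z_i$ be the eigenvalues of $Z$, and set $\delta_i=d(z_i)$. By (4), $\bar\lambda(\delta_i)=\beta(z_i)$.

*Properties 1 and 2.* The stationarity equations say that $\Xi_{ii}=s_i$. Since $I+D_a=P_a(aM)^{-1}$,
$$\operatorname{tr}(MS_*)=\int\operatorname{tr}(P_a+QP_a^2)\,\rho(da)=h(Q).$$
Lemma A.3 now gives property 1. For property 2, integrate
$$a|v+D_av|^2\le\frac{a}{1-za}+\frac{|D_av|^2}{z}$$
and minimize over $z$.

*Property 3.* We have $s_i=\sum_j(q_i/q_j)\int\{(R_a-I)_{ij}\}^2\rho(da)$. For any index set $\mathcal I$, the inequality $q_i/q_j+q_j/q_i\ge2$ gives
$$\sum_{i\in\mathcal I}s_i\ge\int\|(R_a-I)_{\mathcal I\mathcal I}\|_F^2\,\rho(da).$$
The eigenvalues $az_i/(1-az_i)$ of $R_a-I$ are nonnegative and have the same order for every $a$. By interlacing, the right side is at least the sum of the $|\mathcal I|$ smallest $\delta_i$.

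*Property 4.* Put $c_{ij}=q_i/q_j+q_j/q_i-2\ge0$. Then
$$\operatorname{tr}S_*-\sum_i\beta(z_i)=\sum_{i<j}c_{ij}\int a\{(R_a)_{ij}\}^2\rho(da).$$
The same sum without the factor $a$ equals $\sum_i(s_i-\delta_i)$. Since $a\le\kappa$, the trace bound follows.

Finally, $Q^{-1/2}S_*Q^{-1/2}=\int aR_aQ^{-1}R_a\,\rho(da)$. In an eigenbasis of $Z$, this is the entrywise product of $Q^{-1}$ with a positive semidefinite matrix having diagonal $\beta(z_i)$. Oppenheim's inequality, $\det(A\circ A')\ge\det A\prod_iA'_{ii}$ for $A,A'\ge0$, gives the determinant bound. ∎

### A.5 Proof of Theorem 2.3(a)

*Strict concavity.* By (4) and Condition R, $F$ is analytic on $(0,\infty)$ and $F'(s)\to\kappa$ as $s\to\infty$. If $F'$ were constant, then $\beta(z)=1/(1-\kappa z)$. Comparing moments would give $a\rho(da)=da/\kappa$ on $[0,\kappa]$, contrary to Condition R. Concavity of $F$ therefore implies that
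$$\tilde F(s)=F(s)-\kappa s$$
is strictly concave and increasing.

Sort $\delta$ and $s$ increasingly for the next display. By property 3 and summation by parts,
$$\sum_i\{\tilde F(\delta_i)-\tilde F(s_i)\}\le\sum_i\tilde F'(s_i)(\delta_i-s_i)\le0 .$$
The first inequality is strict unless the sorted lists agree. Property 4 now gives
$$\operatorname{tr}\varphi(S_*)\le\sum_i\tilde F(\delta_i)+\kappa\sum_is_i\le\sum_iF(s_i). \tag{15}$$
If equality holds throughout (15), then
$$\prod_i\bar\lambda(s_i)\le\det S_*\le\prod_i(S_*)_{ii}\le\prod_i\bar\lambda(s_i).$$
The equality case of Hadamard's inequality then gives $S_*=\operatorname{diag}(\bar\lambda(s_i))$.

*The likelihood bound.* Rotate $V_1$ and $V_2$ within their spans so that $V^{\mathrm T}\Sigma V=\Upsilon=\operatorname{diag}(\tau_i)$. Here $\tau_i\ge1$. Use the block frame $U=\Sigma^{1/2}V\Upsilon^{-1/2}$, for which $S=\Upsilon^{1/2}\tilde S\Upsilon^{1/2}$.

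For any $0\le M<I$, apply Lemma A.4 to $\Upsilon^{1/2}M\Upsilon^{1/2}$, and put $S^+=\Upsilon^{1/2}S_*\Upsilon^{1/2}$. By (15) and property 2,
$$\begin{aligned}
J(M,S)\le J(M,S^+)&\le\operatorname{tr}\varphi(S^+)\\
&=\operatorname{tr}\varphi(S_*)+\sum_i\{(\tau_i-1)(S_*)_{ii}-\log\tau_i\}\\
&\le\sum_i\varphi(\tau_i\bar\lambda(s_i)).
\end{aligned} \tag{16}$$

*Comparison with $J_0$.* Consider $X$, with spikes $\vartheta_1\ge\vartheta_2\ge\cdots$, and let $\Theta=\operatorname{diag}(\vartheta_j)$. For $y>0$, define
$$g(y)=\inf\{\alpha(z)+\gamma_x/z:\ 0<z<1/\kappa,\ z\alpha(z)\le\gamma_xy\}.$$
The objective is convex and the constraint defines a convex set of pairs $(z,y)$. Hence $g$ is convex. It is also nonincreasing, with minimum $\bar\lambda(\gamma_x)>1$.

Let $\mu$ be the limiting law of $G_x^{\mathrm T}KG_x$, and put $\mathcal T(\lambda)=\int v(\lambda-v)^{-1}\mu(dv)$. Benaych-Georges and Nadakuditi (2011) show that $\lambda_j(X^{\mathrm T}X)$ tends to the solution above the support of $\mathcal T(\lambda)=1/\vartheta_j$, if there is one. Otherwise it tends to the right endpoint. On the decreasing branch of $\alpha(z)+\gamma_x/z$, Section A.2 gives
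$$\mathcal T(\alpha(z)+\gamma_x/z)=z\alpha(z)/\gamma_x .$$
The limit is thus $g(1/\vartheta_j)$, read as $\bar\lambda(\gamma_x)$ when $j$ exceeds the number of spikes.

Let $v_i$ be the spike part of column $i$ of $V_1$. The vectors $\Theta^{1/2}v_i$ are orthogonal, with squared lengths $\tau_i-1$. Moreover, $\tau_is_i=\gamma_x(1-|v_i|^2)$. If $\tau_i=1$, then $\tau_i\bar\lambda(s_i)=\bar\lambda(\gamma_x)$.

If $\tau_i>1$, let $o_i$ be the unit vector along $\Theta^{1/2}v_i$, and put $y_i=o_i^{\mathrm T}\Theta^{-1}o_i$. Then $|v_i|^2=(\tau_i-1)y_i$, and for every $z$,
$$\tau_i\bar\lambda(s_i)\le\alpha(z)+\gamma_x/z+(\tau_i-1)\{\alpha(z)-\gamma_xy_i/z\}.$$
Hence $\tau_i\bar\lambda(s_i)\le g(y_i)$. Since $\varphi\circ g$ is convex,
$$\varphi(\tau_i\bar\lambda(s_i))\le\sum_jo_{ij}^2\,\varphi(g(1/\vartheta_j)).$$
The $o_i$ are orthonormal, so $\sum_io_{ij}^2\le1$. It follows that
$$\sum_{i\le k}\varphi(\tau_i\bar\lambda(s_i))\le\sum_{j\le k}\varphi(g(1/\vartheta_j)).$$
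The same argument applies to $Y$. Thus $J(M,S)\le J_0$ for all $0\le M<I$.

*Equality.* Equality forces $S^+=\operatorname{diag}(\tau_i\bar\lambda(s_i))$ and $M=I-(S^+)^{-1}$. Each diagonal entry of $S^+$ exceeds one, because either $\tau_i>1$ or $s_i>0$. So $M$ is diagonal and is an interior maximizer of $J(\cdot,S)$. This gives $S=(I-M)^{-1}$ and proves (9). ∎

### A.6 Proof of Theorem 2.3(c)

For pure noise, the limit of $J_0$ is $kF(\gamma_x)+lF(\gamma_y)$.

*Upper bound.* If $r_x=r_y=0$, take $V_1=W$ and $V_2=C$. Then $J$ is a sum of $r$ terms of size $2\times2$, one for each pair $(t_j,u_j)$. Apply Lemma A.4 to one pair, with $(s_1,s_2)=(\gamma_x,\gamma_y)$. Property 2 and the min–max principle give $\lambda_j(S_*)\le\bar\lambda(\lambda_j(\Xi))$. The smaller eigenvalue of $\Xi$ is at most $\min(\gamma_x,\gamma_y)$, and $\operatorname{tr}\Xi=\gamma$. For this pair, therefore,
$$J(M,S)\le J(M,S_*)\le\operatorname{tr}\varphi_+(S_*)\le\operatorname{tr}F(\Xi)\le F(\gamma_x)+F(\gamma_y)+\Delta. \tag{17}$$
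Summing over the pairs and using (8) proves the upper bound.

*Lower bound.* We construct loadings by Gaussian conditioning, as in Bolthausen (2014). The construction is a linear relative of the iterations used by Montanari and Zhou (2024) to find atypical projections of Gaussian data.

Rotating the subjects does not change the likelihood, so take $K=\operatorname{diag}(a_1,\dots,a_N)$. Let $\Xi\ge0$ be any $2\times2$ matrix with diagonal $(\gamma_x,\gamma_y)$. Put $Z=d^{-1}(\Xi)$ and $D_a=aZ(I-aZ)^{-1}$. By (4),
$$\int D_a^2\,\rho(da)=\Xi,\qquad\int a(I+D_a)^2\rho(da)=\bar\lambda(\Xi).$$

For each dataset $i$, we build orthonormal vectors $v_0^i,v_1^i,\dots$. We also build independent $N\times2$ matrices $g_0,g_1,\dots$ with independent $\mathcal N(0,1/N)$ entries. Start with deterministic unit vectors $v_0^i$ and $g_0=(G_xv_0^1,G_yv_0^2)$.

Given $g_j$, form $U_j$ by multiplying row $n$ of $g_j$ by $D_{a_n}$, for each $n$. Call its columns $u_j^1,u_j^2$. Let $v_{j+1}^i$ be the normalized component of $G_i^{\mathrm T}u_j^i$ orthogonal to $v_0^i,\dots,v_j^i$. We claim that $g_{j+1}$ can be chosen independent of the past, with
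$$(G_xv_{j+1}^1,G_yv_{j+1}^2)=U_j+g_{j+1}+o_P(1). \tag{18}$$

Conditionally on the products revealed so far, each $G_i$ is still Gaussian between the orthogonal complements of the vectors already used. These remaining parts are independent for the two datasets. By the law of large numbers, $u_0^i,\dots,u_j^i$ are asymptotically orthogonal, with squared norms tending to $\gamma_i$. The component defining $v_{j+1}^i$ therefore has norm $\gamma_i+o_P(1)$. Hence
$$(u_j^i)^{\mathrm T}G_iv_{j+1}^i=\gamma_i+o_P(1).$$
For $j'<j$, the corresponding product is zero, because $G_i^{\mathrm T}u_{j'}^i$ lies in the span of $v_0^i,\dots,v_j^i$.

The projection of $G_iv_{j+1}^i$ onto the span of $u_0^i,\dots,u_j^i$ is thus $u_j^i+o_P(1)$. Its remaining component is conditionally $\mathcal N(0,I/N)$ on the orthogonal complement. Add an independent Gaussian vector in the missing $j+1$ dimensions, which has norm $o_P(1)$. This defines $g_{j+1}$ and proves (18).

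For a fixed integer $T$, put $w=T^{-1/2}\sum_{j=1}^Tv_j^1$ and $c=T^{-1/2}\sum_{j=1}^Tv_j^2$. These are unit vectors, and
$$(G_xw,G_yc)=T^{-1/2}\sum_{j=1}^T(g_j+U_j)+O(T^{-1/2})+o_P(1).$$
By the law of large numbers, the Gram matrix of $(Xw,Yc)$ is $\bar\lambda(\Xi)+O(T^{-1/2})+o_P(1)$.

The matrix $\bar\lambda(\Xi)-I$ is positive semidefinite with positive diagonal. After changing the sign of $c$ if necessary, it is an admissible covariance for a pair $(t_j,u_j)$ in (1). With this covariance, the pair contributes $\operatorname{tr}F(\Xi)$ to $J$, up to the same errors.

Continue the recursion through further blocks of $T$ steps. The matrix $\Xi$ may change between blocks, since its diagonal stays fixed. Loadings from different blocks are exactly orthogonal.

For the $r$ joint pairs, use $\Xi$ with eigenvalues $s$ and $\gamma-s$, where $s$ attains the maximum in $\Delta$. Such a matrix exists for every $0\le s\le\min(\gamma_x,\gamma_y)$. For the specific loadings, use a diagonal $\Xi$ and the variances $\bar\lambda(\gamma_i)-1$. The matrix $M$ is block diagonal across these components, so their contributions add. Letting $N\to\infty$ and then $T\to\infty$ gives
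$$\sup_\theta J\ge J_0+r\Delta-o_P(1).$$
The lower bound follows from (8). ∎

### A.7 Proofs of Theorem 2.3(b) and Corollary 2.4

If the continuous function $F$ is not concave, there are $0\le s<s'$ with $F(s)+F(s')>2F((s+s')/2)$. Then $\Delta>0$ at $\gamma_x=\gamma_y=(s+s')/2$.

Spikes of size at most $\eta$ change $J_0$ and every $S$ by $O(\eta)$. Since $0\le M<I$, part (c) and (8) give
$$\mathrm{LR}/N\ge r\Delta-O(\eta)-o_P(1).$$
For a near maximizer, $\Psi$ and $S$ lie in fixed bounded sets, on which $J$ is Lipschitz in $\Psi$. Replacing $\Psi_{12}$ by zero gives a value of $J$ at most $J_0$. For small $\eta$, it follows that $\|\Psi_{12}\|$, and hence $\|\hat\Sigma_t\hat B\|$, stays above a positive constant. This proves (b).

For the corollary, (6) gives an interval $[0,\gamma_0]$ on which $F$ is strictly concave if $3m_3<4m_2^2$ and strictly convex if $3m_3>4m_2^2$. By part (c), each pair of a near maximizer attains equality throughout (17). In particular, its limiting covariance is $\Psi=(S_*-I)_+$.

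In the concave case, $\Xi$ has eigenvalues $\gamma_x,\gamma_y$, so $S_*$ has eigenvalues $\bar\lambda(\gamma_x),\bar\lambda(\gamma_y)$. By property 2, its diagonal entries are at most these same numbers. Hence $\Psi$ is diagonal and positive definite, and the correlation is zero.

In the convex case, $\Xi$ has eigenvalues $\gamma,0$. Then $\lambda_1(S_*)=\bar\lambda(\gamma)$ and $\lambda_2(S_*)\le1$, so $\Psi$ has rank one. Its range is not a coordinate axis, since $(S_*)_{ii}\le\bar\lambda(\gamma_i)<\bar\lambda(\gamma)$. Both latent variances are therefore positive and, as $B\ge0$, the correlation is one. ∎
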